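# Almost-Linear Time Approximation Schemes for $k$-means Wherever Multi-Swap Local Search Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-swap local search finds near-optimal $k$-means and $k$-median solutions in many metric spaces, but the swap size $t$ appears in the exponent of its running time. Sampling moves this exponent from the data size $n$ to the number of clusters $k$. Approximation schemes that remove it rely on decompositions built for a particular geometry. We show that no such decomposition is needed: a small locality gap already implies a fast algorithm. Suppose that $t$-swap local search has locality gap at most $1+c\epsilon^{12}$ in a metric space, also when candidate centers carry additive offsets. We then compute a $(1+\epsilon)$-approximation with at most $k$ centers in time $f(t,\epsilon)\,n^{1+o(1)}k$, using only distance evaluations. One algorithm thus turns every such local search approximation scheme into an efficient one. For planar and minor-free graphs, the best published schemes with $k$ centers have an exponent that grows with $1/\epsilon$. The method also gives an almost-linear time scheme for well-separated Euclidean instances of any dimension with a given set of candidate centers.

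## 1 Introduction

Clustering asks for a few centers that represent a dataset well. Given data points $P$ and candidate centers $F$ in a metric space, the goal is to choose at most $k$ centers $S\subseteq F$ minimizing $\sum_{p\in P}d(p,S)^z$. This is the $k$-means problem for $z=2$ and the $k$-median problem for $z=1$.

Local search with swap size $t$ exchanges up to $t$ centers at a time while the cost decreases. For large $t$, its ratio is $3+\epsilon$ for metric $k$-median [3] and $9+\epsilon$ for Euclidean $k$-means [23]. Linear programming now gives better worst-case ratios [8]. On structured inputs, however, local search is nearly optimal. Its ratio is $1+\epsilon$ in fixed dimension, in minor-free graphs and in doubling metrics [13, 20], and also on stable instances [15]. It achieves this without being told the structure, at a cost of $n^{O(t)}$ time.

Lattanzi and Sohler [24] combined single swaps with $D^2$-sampling to get a constant ratio in time linear in $n$. Huang, Feng, Huang, Xu and Wang [21] extended this to multi-swaps. They obtained ratio $50(1+\frac1t)+\epsilon$, with a factor $k^{2t+1}$ in the running time. Beretta et al. [6] reached $9+\epsilon$ with a factor $k^{O(\epsilon^{-2})}$. In graphs, constant ratios are achievable in almost-linear time [19, 22].

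Two issues remain. First, the sampling algorithms keep the swap size in the exponent, and their analyses give only a constant ratio even where full local search is nearly optimal. Finding the best swap faster cannot resolve this. For $t=k$ the best swap gives an optimal solution, which under the Exponential Time Hypothesis cannot be found in time $f(k)n^{o(k)}$ even in $\mathbb R^4$ [11].

Second, the fast approximation schemes give up the generality of local search. They use quadtrees and related decompositions [10, 12, 16], or a planar embedding [14]. Even for planar $k$-median, the published schemes either open $(1+\epsilon)k$ centers [14] or take time $k^{\mathrm{poly}(1/\epsilon)}$ [7]. This raises the question of whether the success of local search is, by itself, enough for a fast algorithm.

### 1.1 Our Contributions

We show that it is. We shrink the input to an instance in the same metric space in which every center interacts with very few others. The best $t$-swap of that instance can be found exactly and quickly, and the locality gap applies to it.

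The main difficulty is to reduce the number of candidate centers without knowing the geometry. We use the locality gap a second time for this. If a set of balls could be intersected in too many robustly different ways, then exchanging the roles of data points and centers would produce a bad local optimum.

A further difficulty is that only $k$ centers may be opened. A near-optimal solution may differ from our starting solution in just $N\ll k$ unknown centers, and then only a small fraction of $N$ centers can be spared. We find a pool of size $N\cdot n^{o(1)}$ that contains substitutes for all these changes.

- **A general speed-up (Theorem 4).** In every metric space whose $t$-swap locality gap is at most $1+c\epsilon^{12}$, we obtain a $(1+\epsilon)$-approximation in time $f(t,\epsilon)\,n^{1+o(1)}k$. The algorithm reads only distances. In that model $\Omega(nk)$ time is necessary for any constant ratio, already for tree metrics [25].
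- **High dimension (Theorem 5).** For Euclidean instances with a given candidate set, we obtain the same guarantee whenever giving up $\lceil\log^{1/3}n\rceil$ centers raises the optimum by a factor $1+\beta$. This includes the separation condition of [26] with any constant gap.

Our locality gap allows additive offsets on the candidates (Definition 1). For a graph class closed under attaching leaves, this is no extra assumption. The function $f$ is very large, and we make no claim of practical speed.

| Result | Ratio | Setting | Running time |
|---|---|---|---|
| [21] | $50(1+\frac1t)+\epsilon$ | $\mathbb R^D$ | $\tilde O(nDk^{2t+1})$ |
| [6] | $9+\epsilon$ | $\mathbb R^D$ | $\tilde O(nDk^{O(\epsilon^{-2})})$ |
| [13, 20] | $1+\epsilon$ | minor-free or doubling | $n^{\mathrm{poly}(1/\epsilon)}$ |
| [12] | $1+\epsilon$ | doubling | $\tilde O(n)$ |
| [7] | $1+\epsilon$ | planar $k$-median | $\tilde O(nk^{\mathrm{poly}(1/\epsilon)})$ |
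| [14] | $1+\epsilon$ | planar $k$-median, $(1+\epsilon)k$ centers | $n^{O(1)}$ |
| [4, 15] | $1+\epsilon$ | separated or stable | exponent $\mathrm{poly}(1/\epsilon,1/\beta)$ |
| Theorem 4 | $1+\epsilon$ | any metric with small locality gap | $n^{1+o(1)}k$ |
| Theorem 5 | $1+\epsilon$ | separated, $\mathbb R^D$, given candidates | $Dn^{1+o(1)}k$ |

Table 1: Related results, for fixed $\epsilon$, $t$ and $\beta$.

## 2 Preliminaries

Fix a metric space $(X,d)$ and $z\in\{1,2\}$. The input consists of $P,F\subseteq X$ and $k<|F|$. Let $n=|P|+|F|$. For a set $Q$ with weights $w_p$, write $\Delta(Q,S)=\sum_{p\in Q}w_p\,d(p,S)^z$. Input points have weight 1. Let $Opt_j$ be the optimal cost with $j$ centers, with $Opt_j=\infty$ for $j\le0$, and let $Opt=Opt_k$. We assume that the aspect ratio is $n^{O(1)}$. A larger one multiplies the running time by its logarithm.

For $a,a',b\ge0$ with $|a'-a|\le b$, and $0<\epsilon\le1$,

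$$(a+b)^z\le 2a^z+2b^z,\qquad |a'^z-a^z|\le\epsilon a^z+\tfrac2\epsilon b^z.\tag{1}$$

Hidden constants in cost bounds are absolute. In bounds on size and time they may depend on $t$ and $\epsilon$. The notation $\hat O(\cdot)$ also hides factors $\exp((\log\log n)^{O(1)})$. Note that $x=\hat O(1)$ implies $x^{O(\log x)}=\hat O(1)$.

**Definition 1** *Locality gap. An instance with offsets has finitely many data points in $X$ with positive integer weights, and finitely many candidates $(u,\sigma)\in X\times[0,\infty)$. The distance from $p$ to $(u,\sigma)$ is $d(p,u)+\sigma$. A set of $k$ candidates is $t$-locally optimal if no exchange of at most $t$ members for equally many candidates lowers its cost. The gap $\alpha_t(X)$ is the least $\alpha$ such that, for all such instances and all $k$, every $t$-locally optimal set costs at most $\alpha$ times the optimum.*

**Theorem 1** [13, 20] *Let $X$ be the metric of an edge-weighted graph excluding a fixed minor, or a metric of bounded doubling dimension. For every $\eta>0$ there is a $t$, depending only on $\eta$ and the minor or dimension, such that $t$-locally optimal solutions of instances without offsets are $(1+\eta)$-approximate.*

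In a graph, offsets and multiplicities can be represented by pendant edges, which create no new $K_h$ minor for $h\ge3$. For doubling $X$, an instance with offsets is an ordinary instance in the doubling space $X\times\mathbb R$ with the sum metric. Hence $\alpha_t(X)\to1$ uniformly in both families.

**Theorem 2** [25] *In any metric, an $O(1)$-approximation for $k$-means or $k$-median can be found with high probability in time $\tilde O(nk)$, using only distances from $\tilde O(k)$ points.*

That algorithm chooses centers in $P$. Moving each one to its nearest candidate loses another constant factor. We may therefore assume $Opt>0$.

**Theorem 3** [27] *For every $r$, a graph on $m$ vertices with no $r$-regular subgraph has $O_r(m\log m)$ edges.*

Given *caps* $\phi_p\ge0$, the capped cost is $\Delta_\phi(Q,S)=\sum_{p\in Q}w_p\min\{d(p,S),\phi_p\}^z$, where $d(p,\emptyset)=\infty$. We use a basic form of importance sampling (compare [17]).

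**Lemma 1** *Let $Q\subseteq P$ and $\Phi=\sum_{p\in Q}\phi_p^z>0$. Let $\mathcal S$ be a family of center sets and let $\eta>0$. In time $O(|Q|)$ we can draw a sample $Q'$ of $O((1+\Phi/\eta)^2\log(n|\mathcal S|))$ points, with positive integer weights of total at most $2n$, such that $\Delta_\phi(Q',\emptyset)\le2\Phi$ and*

$$|\Delta_\phi(Q',S)-\Delta_\phi(Q,S)|\le\eta\quad\text{for all }S\in\mathcal S.$$

*These guarantees hold with probability $1-O(n^{-4})$.*

## 3 Multi-Swap Local Search in Almost-Linear Time

Let $1/\epsilon$ be a sufficiently large integer, and set

$$\gamma=\epsilon^3,\qquad K=36/\gamma,\qquad\delta=\epsilon^6,\qquad J=1/\delta.$$

Algorithm 1 has three stages. It first computes a constant-factor solution and re-centers its clusters. It then guesses the number $N$ of centers that still have to change, and builds a pool of $\hat O(N)$ centers that may be opened or closed. Finally, it runs $t$-swap local search on this pool. The procedures POOL and SEARCH are given in Section 3.1.

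---

**Algorithm 1** Multi-swap search on a pool

**Input**: An instance $(P,F,k)$ and parameters $t,\epsilon$.
**Output**: At most $k$ centers.

1. Compute $C_0\subseteq F$ by Theorem 2, with clusters $Q_v$ for $v\in C_0$. Set $B=2\Delta(P,C_0)$.
2. For each nonempty $Q_v$, find $v'\in F$ such that
$$\Delta(Q_v,v')\le\min_{u\in F}\Delta(Q_v,u)+\epsilon\,\Delta(Q_v,v).\tag{2}$$
Let $C$ be the set of these centers, and put $c(p)=v'$ for $p\in Q_v$.
3. For each power of two $N$ with $1\le N<2k$, compute $(T,F^*)=\mathrm{POOL}(N)$ and run $\mathrm{SEARCH}(N,T,F^*)$.
4. Among $C$ and the outputs of step 3, return the cheapest set with at most $k$ centers.

---

**Theorem 4** *There is an absolute constant $c>0$ with the following property. If $\epsilon\in(0,1)$ and $\alpha_t(X)\le1+c\epsilon^{12}$, then for every $k$-means or $k$-median instance in $X$, a $(1+\epsilon)$-approximation with at most $k$ centers can be computed with high probability in time*

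$$\hat O(nk)\le f(t,\epsilon)\cdot nk\cdot2^{\sqrt{\log n}}.$$

**Corollary 1** *In edge-weighted graphs on $n$ vertices that exclude a fixed minor, $k$-means and $k$-median have randomized $(1+\epsilon)$-approximations running in time $f(\epsilon)\,n^{1+o(1)}k$.*

If distances can be evaluated directly, the graph need not be known and may be much larger than the dataset.

### 3.1 Analysis

We assume $\alpha_t(X)\le1+\delta^2/32$ and prove a ratio of $1+O(\epsilon)$. Rescaling $\epsilon$ then gives Theorem 4. We condition on the success of all sampling steps. The proofs are in Appendix A.

We begin with the structure that a small locality gap forces on $X$.

**Definition 2** *Contact graph. Consider a ball with center $p$ and radius $r>0$. A point $x$ **hits** it if $d(x,p)\le r$. It **touches** the ball if $d(x,p)<(1+\delta)r$, and **misses** it if $d(x,p)\ge(1+\delta)r$. The contact graph of a family of balls joins two balls if some point of $X$, called a witness, hits both and misses all the others.*

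**Lemma 2** *The contact graph of any $m$ balls has $O(m\log 2m)$ edges.*

Two points are *separated* if some ball of the family is hit by one and missed by the other. A set of points *shatters* a family of balls if, for every subfamily, one of the points hits all its balls and misses the rest. The next lemma is the counting argument of Alon et al. [2], and it holds in every metric.

**Lemma 3** *If a set of points is pairwise separated by $m$ balls and shatters no $h+1$ of them, then it has at most $(3m)^{h\log_2(m+1)+1}$ members.*

The sampling method of Clarkson and Shor [9] makes this bound almost linear in $m$ when each point touches few balls. Related bounds for set systems without a margin appear in [1].

**Lemma 4** *If a set of points is pairwise separated by $m$ balls and each point touches at most $L$ of them, where $L\ge2$, then the set has at most $m\exp(O(\log^2(L\log_2 2m)))$ members.*

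Next we compare $C$ with an optimal solution. Note that $2Opt\le B=O(Opt)$. The following lemma says that the more centers have to change, the more can be spared. It adapts the isolated-pair argument of [13], which was used in [10, 12] to pay for additional centers.

**Lemma 5** *Step 2 takes $O(nk\log n)$ time. There are an integer $0\le m\le k$ and a set $S_1\subseteq F$ such that*

$$|C\setminus S_1|\le m,\quad|S_1\setminus C|\le m,\quad|S_1|\le k-\lfloor\gamma m\rfloor,\quad\Delta(P,S_1)\le Opt+O(\epsilon)B.$$

If $m=0$, then $C=S_1$ and we are done. Otherwise, call the guess $N$ *correct* if $m\le N<2m$.

For $v\in C$, let $P_v=\{p:c(p)=v\}$ and $n_v=|P_v|\ge1$. By (2), $\sum_v\Delta(P_v,v)\le B$. Define $W$ and $R_v$ by

$$W=B/N,\qquad n_vR_v^z=KW.$$

The *repair* of a set $S$ is $S^+=S\cup\{v\in C:d(v,S)>R_v\}$. For $T\subseteq C$, define the caps

$$\psi_p=\begin{cases}d(p,c(p))+R_{c(p)}&\text{if }c(p)\in T,\\ d(p,c(p))&\text{otherwise.}\end{cases}\tag{3}$$

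**Lemma 6** *If $S\supseteq C\setminus T$ and $\Delta_\psi(P,S)\le B$, then $|S^+|\le|S|+4N/K$ and $d(p,S^+)\le\psi_p$ for all $p$. In particular, $\Delta(P,S^+)\le\Delta_\psi(P,S)$.*

We now build the pool. Candidate sets of near-linear size were constructed for planar $k$-median in [14] by placing portals. Our pool must be found without an embedding, and its size must scale with $N$ rather than $k$.

Call $v\in C$ *heavy* if $\Delta(P_v,v)>\epsilon^2W$, and *light* otherwise. At most $N/\epsilon^2$ centers are heavy. There may be many light centers, but each behaves like $n_v$ data points located at $v$. A group of light centers to be closed is therefore described by its size and the cost of serving it.

Formally, a *shape* is a pair of integers $(i,\ell)$ with $0\le i\le K$ and $0\le\ell\le K^2/\epsilon$. A *star* of this shape consists of a root $u\in F$ and a set $Y\subseteq C$ of exactly $i$ leaves with $\sum_{v\in Y}n_vd(v,u)^z\le\ell\epsilon W$. It is *available* if none of its leaves is marked. *Selecting* a star marks its leaves. A star without leaves may be selected repeatedly.

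---

**Algorithm 2** POOL$(N)$

1. Set $\phi_p=d(p,c(p))+2R_{c(p)}$ if $c(p)$ is heavy, and $\phi_p=d(p,c(p))$ otherwise. Draw $P'$ by Lemma 1, with error $\epsilon B$ for all $S\subseteq F$ with $|S\triangle C|\le7N$.
2. Mark the heavy centers, and call this set $T_0$.
3. For each phase $j=0,\dots,J-1$:
   - **(a)** The *terminals* are the points $p\in P'$, with cap $\phi_p$, and the centers $v\in T_j$, with cap $R_v$. Around each terminal with cap $r>0$, create balls of radii $\delta r,2\delta r,\dots,r$. Let $L$ be $K/N$ times the number of balls.
   - **(b)** Start with $A_j=\emptyset$. While some $u\in F$ touches more than $L$ remaining balls, add $u$ to $A_j$ and delete those balls.
   - **(c)** For each shape, scan all $u\in F$. Skip $u$ if some root selected earlier in this scan touches every remaining ball that $u$ hits. Otherwise select an available star of this shape with root $u$, if one exists.
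   - **(d)** For each shape, select further available stars, called *spares*, until there are $4N$ of them or none is available.
   - **(e)** Let $T_{j+1}$ be the set of all marked centers.
4. Return $T=T_J$ and the set $F^*$ consisting of $T$, all the sets $A_j$, and all selected roots.

---

**Lemma 7** *For every guess $N$, Algorithm 2 takes $\hat O(nk)$ time and $|F^*|=\hat O(N)$.*

The phases mark disjoint sets, so one of them barely interferes with $S_1$. The stars of that phase can replace the changes made by $S_1$.

**Lemma 8** *For the correct guess, there is a set $S_3\supseteq C\setminus T$ with*

$$S_3\triangle C\subseteq F^*,\quad|S_3\triangle C|\le7N,\quad|S_3|\le|S_1|+8N/K,\quad\Delta(P,S_3)\le Opt+O(\epsilon)B.$$

It remains to search the pool. Opening a few of its members permanently leaves every other member with few interactions. Exchange neighborhoods are known to be tractable in graphs of bounded degree [18], and we use a simple version of that idea.

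---

**Algorithm 3** SEARCH$(N,T,F^*)$

1. Set $Z_0=C\setminus T$. Draw $P''$ by Lemma 1 with the caps (3), with error $\epsilon B$ for all $S$ such that $Z_0\subseteq S\subseteq Z_0\cup F^*$.
2. Set $q=\lceil K|F^*|\ln(3n)/N\rceil$. If $q>|F^*|$, let $Z_1=\emptyset$. Otherwise, greedily find a hitting set $Z_1\subseteq F^*$ that contains, for every $p\in P''$, one of its $q$ nearest members of $F^*$.
3. Link $p\in P''$ to $u\in F^*$ if $d(p,u)<d(p,Z_0\cup Z_1)$. Let $Z_2$ be the members of $F^*$ with more than $q'=Kq|P''|/N$ links. Set $Z=Z_0\cup Z_1\cup Z_2$.
4. Set $k'=\min\{k-\lfloor4N/K\rfloor,\,|Z\cup F^*|\}$. If $k'<\max\{1,|Z|\}$, return $C$. Otherwise take any $S$ of size $k'$ with $Z\subseteq S\subseteq Z\cup F^*$.
5. Find the best swap of size at most $t$ within $F^*\setminus Z$. If it lowers $\Delta(P'',S)$ by more than an $\epsilon^2/(2n)$ fraction, apply it and repeat.
6. Return $S^+$.

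---

**Lemma 9** *For every guess $N$, we have $|Z_1|,|Z_2|\le N/K$, and a best swap in step 5 can be found in time $\hat O(N)$.*

**Lemma 10** *For the correct guess, Algorithm 3 returns at most $k$ centers with cost at most $Opt+O(\epsilon)B$.*

Since $B=O(Opt)$, this proves the ratio in Theorem 4.

**Running Time Analysis.** There are $O(\log 2k)$ guesses, and POOL takes $\hat O(nk)$ time for each. Steps 1–4 of SEARCH also take $\hat O(nk)$ time. All nonzero sample costs are within a factor $n^{O(1)}$ of each other, so step 5 makes $O(n\log n)$ swaps. Each takes $\hat O(k)$ time by Lemma 9. The total is $\hat O(nk)$. The second bound in Theorem 4 follows because $(\log\log n)^a=o(\sqrt{\log n})$ for every fixed $a$.

Every distance that the algorithm reads has an endpoint in a set of $\hat O(k)$ sampled points and centers. In a minor-free graph, one shortest-path computation takes $O(n\log n)$ time. Together with Theorem 1, this gives Corollary 1.

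### 3.2 Separated Instances in High Dimension

In high-dimensional Euclidean space the locality gap is not close to 1 [23], so Lemma 2 does not apply. When $N$ is small, however, Lemma 3 alone bounds the pool. It needs only the following bound, which comes from the usual margin argument [5].

**Lemma 11** *In Euclidean space of any dimension, a shattered family has $O(\delta^{-6})$ balls.*

**Theorem 5** *Let $P,F\subset\mathbb R^D$ and $s=\lceil\log^{1/3}n\rceil$. If $Opt_{k-s}\ge(1+\beta)Opt_k$ for some $\beta>0$, then a $(1+\epsilon)$-approximation with at most $k$ centers can be computed with high probability in time $f(\epsilon,\beta)\cdot Dnk\cdot2^{\sqrt{\log n}}$.*

## 4 Conclusion

We showed that a locality gap close to 1 implies an approximation scheme whose running time is almost linear in $n$ and linear in $k$. The gap is used twice, once to bound the number of useful candidates and once to bound the final cost. Both uses involve offsets, and we do not know whether the theorem holds without them. It is also open whether gaps far from 1 can always be matched in the same running time.

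## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Let $\xi=\min\{1,\eta/\Phi\}$ and $M=3\xi^{-2}\ln(n^4|\mathcal S|)$. Round $\min\{1,\,M\phi_p^z/\Phi+M/|Q|\}$ up to a power of two $\pi_p$. Keep each $p$ independently with probability $\pi_p$, and give it weight $1/\pi_p$.

Fix $S\in\mathcal S\cup\{\emptyset\}$. Points with $\pi_p=1$ cause no error. The others contribute independent terms in $[0,\Phi/M]$ whose total mean is at most $\Phi$. By the Chernoff bound, the error exceeds $\xi\Phi$ with probability at most $2e^{-\xi^2M/3}$. The same argument bounds the total weight by $2|Q|$. The sample size has mean at most $4M$, and exceeds $8M$ with probability at most $e^{-M}$. A union bound completes the proof. $\square$

**Proof of Lemma 2.** Write $p_a$ and $r_a$ for the center and radius of a ball $a$. Fix one witness for each edge.

Call an edge $ab$ with $r_a\le r_b$ *uneven* if $r_a<\delta r_b/2$. Suppose that $a$ is the smaller end of two uneven edges $ab$ and $ab'$, with witnesses $x$ and $x'$. Then $d(x',p_b)\le2r_a+r_b<(1+\delta)r_b$, although $x'$ must miss $b$. Hence there are at most $m$ uneven edges.

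Assign every other edge to the power of two $R$ for which its larger radius lies in $(R/2,R]$. Both of its radii lie in $(\delta R/4,R]$, so each ball is involved with $O(\log(1/\delta))$ values of $R$.

Fix $R$, and put $\mu=\delta^2R/32$. Take a bipartite subgraph containing at least half of the edges assigned to $R$. Give an edge $ab$, with $a$ on the left and witness $x$, the class

$$(i_1,i_2)=\left(\left\lfloor\frac{r_a-d(x,p_a)}{\mu}\right\rfloor,\ \left\lfloor\frac{r_b-d(x,p_b)}{\mu}\right\rfloor\right).$$

There are $O(\delta^{-4})$ classes. By Theorem 3, it suffices to show that no class contains a $2t$-regular subgraph.

Suppose that $H$ is such a subgraph. Its two sides have equal size. Build an instance whose data points are the witnesses of the edges of $H$. Its candidates are the centers of the balls in $H$, with offsets

$$\sigma_a=R-r_a+(i_1+2)\mu\ \text{ on the left},\qquad\sigma_b=R-r_b+i_2\mu\ \text{ on the right}.$$

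With these offsets, the witness of $ab$ has distance in $(R+\mu,R+2\mu]$ to $a$, and distance in $(R-\mu,R]$ to $b$. It misses every other ball $e$, so its distance to $e$ is at least $R+\delta r_e\ge R+8\mu$.

Open the left side, and consider exchanging $s\le t$ left vertices for $s$ right vertices. Each removed vertex has at least $t$ edges whose right end was not added. So at least $st$ data points each lose at least $(R+8\mu)^z-(R+2\mu)^z$. Only the $2st$ data points on edges at added vertices can gain, and each gains at most $(R+2\mu)^z-(R-\mu)^z$. By convexity, the first quantity is at least twice the second.

The left side is therefore $t$-locally optimal. It costs more than $1+\mu/R=1+\delta^2/32$ times as much as the right side, which contradicts the bound on $\alpha_t(X)$. $\square$

**Proof of Lemma 3.** For a nonempty pairwise separated set $U$, let $\mathrm{sh}(U)\ge1$ count the subfamilies that it shatters, including the empty one.

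If $|U|\ge2$, form at least $|U|/3$ disjoint pairs. Some ball $b$ separates at least $|U|/(3m)$ of these pairs. So the set $U_1$ of points hitting $b$ and the set $U_0$ of points missing $b$ each have at least that many members.

A family shattered by $U_0$ or $U_1$ does not contain $b$, and is shattered by $U$. If both shatter it, then $U$ also shatters its union with $\{b\}$. Hence $\mathrm{sh}(U)\ge\mathrm{sh}(U_0)+\mathrm{sh}(U_1)$. By induction, $|U|\ge(3m)^j$ implies $\mathrm{sh}(U)\ge2^j$. The lemma follows from $\mathrm{sh}(U)\le(m+1)^h$. $\square$

**Proof of Lemma 4.** A shattered family has a complete contact graph. By Lemma 2, its size is at most some $h=O(1)$.

Let $\Gamma$ be the graph that joins two balls when one of our points hits both. Take any $m'$ of the balls, and keep each independently with probability $1/L$. An edge of $\Gamma$ among them becomes a contact edge of the kept family with probability at least $L^{-2}(1-1/L)^L\ge1/(4L^2)$. By Lemma 2, the expected number of contact edges is $O(m'\log(2m)/L)$. So the $m'$ balls span $O(m'L\log2m)$ edges of $\Gamma$.

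By repeatedly removing a vertex of minimum degree, order the balls so that each has $O(L\log2m)$ later neighbors in $\Gamma$. At most one of our points hits no ball. Group the others by the first ball that they hit. Points in one group hit only that ball and its later neighbors, so these $O(L\log2m)$ balls separate them. Apply Lemma 3 to each of the at most $m$ groups. $\square$

**Proof of Lemma 5.** *Re-centering.* If $\Delta(Q_v,v)=0$, take $v'=v$. Otherwise define $\rho$ by $|Q_v|\rho^z=4\Delta(Q_v,v)$. By (1), the best center for $Q_v$ is within distance $\rho$ of $v$. The caps $d(p,v)+\rho$ do not change the cost of any such center, and they have $\Phi\le10\Delta(Q_v,v)$. Apply Lemma 1 with error $\epsilon\Delta(Q_v,v)/2$. Among the candidates within distance $\rho$ of $v$, choose the best one for the sample. This gives (2) in time $O(n\log n)$ per cluster. For $k=1$ we are done with $m=0$, so let $k\ge2$.

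*Isolated centers.* Let $O$ be an optimal solution with exactly $k$ centers and clusters $P_o^*$. Put $a_p=d(p,C_0)^z+d(p,O)^z$ and $a(Q)=\sum_{p\in Q}a_p$, so that $a(P)\le B$. For $o\in O$, define

$$b_o=d(o,O\setminus\{o\}),\qquad V_o=\{v\in C_0:d(v,o)<b_o/2\},\qquad E_o=a(P_o^*)+\sum_{v\in V_o}a(Q_v).$$

The sets $V_o$ are disjoint, so $\sum_oE_o\le2B$. Call $o$ *cheap* if $|P_o^*|b_o^z\le8\epsilon^{-2}E_o$.

If $p\in P_o^*$ has its $C_0$-center outside $V_o$, then $b_o/2\le d(p,O)+d(p,C_0)$, and so $b_o^z\le8a_p$. When $o$ is not cheap, there are fewer than $\epsilon^2|P_o^*|$ such points. In particular, $V_o\ne\emptyset$.

Call $o$ *isolated* if it is not cheap and $|V_o|=1$. Let $m$ be the number of centers of $O$ that are not isolated. Since $|C_0|\le k$, the centers with $|V_o|\ge2$ are no more numerous than those with $V_o=\emptyset$. The latter are cheap, so at least $m/2$ centers are cheap.

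*Replacing isolated centers.* Let $o$ be isolated with $V_o=\{v\}$, and let $I=P_o^*\cap Q_v$. Then $|I|\ge|P_o^*|/2$. For $x\in\{v,v'\}$, inequalities (1) and (2) give

$$|I|\,d(o,x)^z\le2\Delta(I,o)+2\Delta(Q_v,x)\le4E_o.$$

As $o$ is not cheap, it follows that $d(o,x)\le\epsilon b_o$.

For $p\in P_o^*\triangle Q_v$, both $b_o^z$ and $d(p,o)^z$ are $O(a_p)$. For $p\in P_o^*\setminus Q_v$ this follows from the bound above. For $p\in Q_v\setminus P_o^*$, it follows from $b_o\le2d(p,o)$ and $d(p,o)\le d(p,v)+\epsilon b_o$. Hence $|d(p,v')^z-d(p,o)^z|=O(\epsilon)a_p$ for these points. By (2),

$$\Delta(P_o^*,v')-\Delta(P_o^*,o)\le\Delta(Q_v,v')-\Delta(Q_v,o)+O(\epsilon)E_o\le O(\epsilon)E_o.$$

Replace every isolated $o$ by its center $v'$. This costs $O(\epsilon)B$ in total, and the replacements are $k-m$ distinct members of $C$.

*Deleting centers.* Let $\nu(o)$ be a nearest other center of $O$. The graph with edges $\{o,\nu(o)\}$ is 3-colorable, so some color class contains at least $m/6$ cheap centers. Delete the $\lfloor\gamma m\rfloor$ of them with the smallest values of $\Delta(P_o^*,o)+|P_o^*|b_o^z$.

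For a deleted $o$, either $\nu(o)$ or its replacement remains. It lies within distance $2b_o$ of $o$, because $b_{\nu(o)}\le b_o$. The values above sum to $O(\epsilon^{-2})B$ over all cheap centers. The deletions therefore cost $O(\gamma\epsilon^{-2})B=O(\epsilon)B$. Let $S_1$ be the resulting set. $\square$

**Proof of Lemma 6.** If $d(v,S)>R_v$, then $v\in T$. Every $p\in P_v$ then satisfies $R_v\le d(p,v)+\min\{d(p,S),\psi_p\}$. By (1),

$$KW\le2\Delta(P_v,v)+2\Delta_\psi(P_v,S).$$

The right sides sum to at most $4B=4NW$, so there are at most $4N/K$ such centers. After they are added, every $v\in T$ is within distance $R_v$ of $S^+$, and every other $v\in C$ belongs to $S^+$. Thus $d(p,S^+)\le\min\{d(p,S),\psi_p\}$ for all $p$. $\square$

**Proof of Lemma 7.** The caps of step 1 satisfy

$$\Phi=\sum_p\phi_p^z\le2B+8KW\cdot N/\epsilon^2=O(\epsilon^{-5})B.\tag{4}$$

Hence $|P'|=O(N\log n)$. We also have $|T_0|=O(N)$.

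Suppose that $|T_j|=\hat O(N)$. Then phase $j$ has $\hat O(N)$ balls and $L=\hat O(1)$. By the choice of $L$, we have $|A_j|\le N/K$. After step (b), each candidate touches at most $L$ remaining balls.

Within one scan of step (c), a later root hits a remaining ball that an earlier root misses. So the roots are pairwise separated, and Lemma 4 bounds their number by $\hat O(N)$. There are $O(1)$ shapes, each with at most $4N$ spares, and every star has at most $K$ leaves. Hence $|T_{j+1}|=\hat O(N)$. The number of phases is constant, so $|F^*|=\hat O(N)$.

Step (b) takes $\hat O(nN)$ time if we keep a counter for each candidate. To test for an available star with $i$ leaves at $u$, take the $i$ unmarked centers with the smallest $n_vd(v,u)^z$. This takes $O(k)$ time. Comparing $u$ with the earlier roots takes $\hat O(N)$ time. Step (d) needs only one pass over $F$ per shape, since marks are never removed. $\square$

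**Proof of Lemma 8.** *A proxy cost.* Define

$$\Psi(S)=\Delta_\phi(P,S)+\sum_{v\text{ light}}n_vd(v,S)^z.$$

Suppose that $|C\setminus S|\le2N$ and that $d(v,S)\le2R_v$ for all heavy $v$. Heavy clusters, and light clusters whose center is in $S$, then contribute equally to $\Psi(S)$ and $\Delta(P,S)$. For a light $v\notin S$, we have $\Delta_\phi(P_v,S)\le\epsilon^2W$, and (1) gives

$$|\Delta(P_v,S)-n_vd(v,S)^z|\le\epsilon n_vd(v,S)^z+2\epsilon W.$$

Summing over the at most $2N$ such centers,

$$|\Psi(S)-\Delta(P,S)|\le\epsilon\Psi(S)+6\epsilon B.\tag{5}$$

*Groups.* Let $S_2=S_1^+$. Since $\Delta(P,S_1)\le B$, Lemma 6 with $T=C$ gives $|S_2|\le|S_1|+4N/K$. Inequality (5) applies to $S_2$, so $\Psi(S_2)\le Opt+O(\epsilon)B$.

Let $\pi$ map each point to a nearest member of $S_2$. Put

$$U=(S_2\setminus C)\cup\pi(C\setminus S_2),\qquad V=(C\setminus S_2)\cup(U\cap C).$$

Then $S_2$ is the disjoint union of $C\setminus V$ and $U$, and $|U|,|V|\le2N$. Every $v\in V$ has $\pi(v)\in U$ and $d(v,\pi(v))\le R_v$.

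For each $u\in U$, split $V\cap\pi^{-1}(u)$ into as few groups of size at most $K$ as possible. Use one empty group if this set is empty. There are at most $|U|+2N/K\le4N$ groups.

*Choosing a phase.* The sets $Y_j=T_{j+1}\setminus T_j$ are disjoint. For each $j$, add the fraction of $V$ that lies in $Y_j$ to the fraction of $\Delta_\phi(P',\emptyset)$ that comes from points with $\pi(p)\in Y_j$. These sums total at most 2. So some phase $j$ satisfies

$$|V\cap Y_j|\le\frac{4N}J\le\frac NK,\qquad\sum_{p\in P':\,\pi(p)\in Y_j}w_p\phi_p^z\le\frac{4\Phi}J.\tag{6}$$

*Substituting stars.* Consider a group $G$ of $u$. Let $G^\circ=G\setminus T_{j+1}$, and define

$$i=|G^\circ|,\qquad\ell=\Big\lceil\frac1{\epsilon W}\sum_{v\in G^\circ}n_vd(v,u)^z\Big\rceil\le K^2/\epsilon.$$

The star $(u,G^\circ)$ has shape $(i,\ell)$, and it is available throughout phase $j$. So step (c) selected a star of this shape whose root touches every remaining ball that $u$ hits. This root may be $u$ itself. For the same reason, step (d) selected $4N$ spares of this shape.

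Assign that star from step (c) to $G$, unless it is already assigned to another group. In that case, assign an unused spare of the same shape.

Let $U'$ be the set of roots of the assigned stars. Let $V'$ consist of their leaves together with $V\cap T_j$. Define

$$S_3=(C\setminus V')\cup U'\cup A_j.$$

The leaf sets are disjoint subsets of $Y_j$, so $|V'|=|V|-|V\cap Y_j|$. Hence

$$|S_3|\le\Big(|C|-|V|+\frac NK\Big)+\Big(|U|+\frac{2N}K\Big)+\frac NK=|S_2|+\frac{4N}K.$$

We also have $V'\subseteq T$, $S_3\triangle C\subseteq F^*$ and $|S_3\triangle C|\le7N$.

*Cost.* Let $x$ be a terminal of phase $j$ with cap $r>0$, and let $u\in U$ satisfy $d(x,u)\le r$. The smallest ball around $x$ that $u$ hits has radius at most $\min\{r,\,d(x,u)+\delta r\}$. If this ball was deleted, a member of $A_j$ touches it. Otherwise a member of $U'$ does. In both cases,

$$d(x,S_3)\le d(x,u)+2\delta r.\tag{7}$$

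A heavy center outside $S_3$ lies in $V\cap T_j$, so by (7) it is within distance $2R_v$ of $S_3$. Thus (5) applies to $S_3$. It remains to compare $\Psi(S_3)$ with $\Psi(S_2)$.

First consider the sum over light centers. Only members of $V'$ contribute to it for $S_3$. By (7), the term of each $v\in V\cap T_j$ grows by $O(\delta)KW$. The leaves assigned to a group $G$ contribute at most $\epsilon W$ more than $G^\circ$ contributed for $S_2$. The total increase is $O(\delta K+\epsilon)B=O(\epsilon)B$.

Next consider the capped cost of a point $p\in P'$. There are three cases.

- If $\pi(p)\in U$, then either $p$ already pays its cap, or (7) bounds its increase by $O(\delta)w_p\phi_p^z$.
- If $\pi(p)\in C\setminus(V\cup Y_j)$, then $\pi(p)\in S_3$ and there is no increase.
- Otherwise $\pi(p)\in Y_j$, and (6) bounds the total increase for these points.

By (4), the capped sample cost grows by $O(\delta+1/J)\Phi=O(\epsilon)B$. The sample has error at most $\epsilon B$ on both $S_2$ and $S_3$. Therefore $\Psi(S_3)\le\Psi(S_2)+O(\epsilon)B$, and (5) completes the proof. $\square$

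**Proof of Lemma 9.** We have $\sum_p\psi_p^z\le2B+2|T|KW=\hat O(B)$, and the family in step 1 has at most $2^{|F^*|}$ sets. Hence $|P''|=\hat O(N)$, and both $q$ and $q'$ are $\hat O(1)$.

If $q\le|F^*|$, each greedy choice in step 2 serves at least a $q/|F^*|$ fraction of the remaining points. So $|Z_1|\le(|F^*|/q)\ln(3n)\le N/K$. Each point has at most $q$ links, which gives $|Z_2|\le N/K$.

Join two members of $F^*\setminus Z$ if they are linked to a common point. This graph has maximum degree at most $qq'$. While $Z$ is open, the cost of a point depends only on the candidates linked to it. Thus the effects of changes on mutually nonadjacent sets of candidates add up exactly.

Greedily color the graph so that distinct vertices within $2t$ steps have different colors. This uses $\chi=\hat O(1)$ colors. Any set of at most $2t$ colors induces components with at most $2t$ vertices, because a connected set of $2t+1$ vertices would need $2t+1$ colors.

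For each such set of colors, try every way of opening and closing vertices within each component. Combine the components by dynamic programming over the numbers of opened and closed centers, both at most $t$. Keep the best result in which these two numbers are equal. Every swap uses at most $2t$ colors, so this finds a best swap. The time is $\chi^{2t}\hat O(N)=\hat O(N)$. $\square$

**Proof of Lemma 10.** Let $S_4=S_3^+\cup Z$, which is contained in $Z\cup F^*$. By Lemmas 6, 8 and 9, $|S_4|\le|S_1|+14N/K$. The integer $|S_4|-|S_1|+\lfloor4N/K\rfloor$ is therefore at most $18N/K=\gamma N/2\le\gamma m$. By Lemma 5, $|S_4|\le k'$, so step 4 does not return early.

By Lemma 6, the caps $\psi$ do not change the cost of $S_4$. Hence

$$\Delta(P'',S_4)\le\Delta(P,S_3)+\epsilon B\le Opt+O(\epsilon)B.$$

Let $S$ be the set at the end of step 5. Put $E=\Delta(P'',S)$, and define $\tau$ by $\tau^z=\epsilon^2E/(2n)$. Form an instance with data points $P''$ and candidates $Z\cup F^*$. Give offset 0 to the members of $S$, and offset $\tau$ to all other candidates. At each member of $Z$, add a data point whose weight is so large that no swap closing this center can improve the cost.

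The set $S$ is $t$-locally optimal in this instance. Indeed, an improving swap would keep $Z$ and send some point, of weight at least 1, to a new center. Removing the offsets would lower the cost of that point by at least $\tau^z$. The swap would then improve $\Delta(P'',S)$ by more than $\tau^z$, contrary to the stopping rule.

The added points cost nothing under $S$ or $S_4$, and $P''$ has total weight at most $2n$. By Definition 1 and (1),

$$E\le\alpha_t(X)\Big((1+\epsilon)\Delta(P'',S_4)+\frac2\epsilon\cdot2n\tau^z\Big)=\alpha_t(X)\big((1+\epsilon)\Delta(P'',S_4)+2\epsilon E\big).$$

Thus $E\le Opt+O(\epsilon)B$. The sample guarantee now gives

$$\Delta_\psi(P,S)\le E+\epsilon B\le Opt+O(\epsilon)B\le B.$$

By Lemma 6, $S^+$ has at most $k'+\lfloor4N/K\rfloor\le k$ centers and costs at most $Opt+O(\epsilon)B$. $\square$

**Proof of Lemma 11.** Suppose that $h\ge3$ balls $(p_i,r_i)$ are shattered, and let $R$ be the largest radius. Any other ball contains a point that hits a largest ball and a point that misses it. Hence $r_i\ge\delta R/2$ for all $i$.

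Put the origin at a point that hits all the balls, so that $\|p_i\|\le R$. Averaging over random signs gives $\xi\in\{\pm1\}^h$ with

$$\Big\|\sum_i\xi_ip_i\Big\|^2+R^2\Big(\sum_i\xi_i\Big)^2\le2hR^2.$$

Both signs occur, since $h\ge3$. Let $u_+$ hit the balls with sign $+1$ and miss the others, and let $u_-$ do the opposite. Both points have norm at most $2R$. Then

$$\frac{h\delta^3R^2}2\le\sum_i\xi_i\big(\|u_--p_i\|^2-\|u_+-p_i\|^2\big)=\big(\|u_-\|^2-\|u_+\|^2\big)\sum_i\xi_i+2\Big\langle u_+-u_-,\sum_i\xi_ip_i\Big\rangle.$$

The right side is at most $12R^2\sqrt{2h}$, so $h\le1152\,\delta^{-6}$. $\square$

**Proof of Theorem 5.** Lemmas 5, 6 and 8 do not use the locality gap. Choose the internal accuracy small enough that $S_3$ meets the target ratio and $\Delta(P,S_1)<(1+\beta)Opt$. Separation then forces $|S_1|>k-s$, so $m<s/\gamma$. It therefore suffices to try guesses $N<2s/\gamma$.

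For these guesses, $N=\hat O(1)$. In the proof of Lemma 7, use Lemmas 3 and 11 in place of Lemma 4. By the same induction, every phase has $\hat O(1)$ balls and selects $\hat O(1)$ stars. So POOL takes $\hat O(Dnk)$ time and returns a pool with $|F^*|=\hat O(1)$.

Instead of calling SEARCH, evaluate every set $S$ of at most $k$ centers with $S\triangle C\subseteq F^*$ and $|S\triangle C|\le7N$. These sets include $C$. For the correct guess they also include $S_3$, since $8N/K\le\gamma m$. Their number is at most

$$(|F^*|+1)^{7N}=\exp\big(\log^{1/3}n\cdot(\log\log n)^{O(1)}\big),$$

and each is evaluated in time $O(Dnk)$. The total time is at most $f(\epsilon,\beta)\,Dnk\,2^{\sqrt{\log n}}$. $\square$
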